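# Finite Memory Is a Running Sum After One Prompt

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner can have a small exact memory without adding anything up: it may keep a maximum, or let new evidence overwrite old. We show that a bounded number of well-chosen examples removes every such mechanism. Consider any learner on a compact convex domain whose predictions are continuous in the data and independent of their order. Suppose that, at the single history length $(2m+1)2^{m+1}$, some $m$ continuous coordinates suffice to continue it exactly. Then there is a prompt, of length bounded in terms of $m$ alone, after which the learner depends at every length only on the count and on a running sum of $m$ continuous features. No loss function, smoothness, or reversibility is assumed. We determine the exact dimension that survives all prompts. For regression learners invariant under reparametrization, the surviving features are polynomials. The prompt cannot be drawn at random: one two-coordinate learner remembers almost every history perfectly. These are representation theorems, and they give no efficient procedure for finding the prompt.

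## 1 Is there an exact memory that is not a sum?

Jenkinson Alvarez (2026) measures a learner's memory by the number of continuous coordinates needed to continue it exactly, and shows that much of this memory can be invisible in the present prediction. Every length-independent state in that paper is a running sum: the ridge evidence, the gradient coefficients of a polynomial loss, and the numerator and denominator of finite-rank attention. Those learners are defined by sums, but the measure of memory applies to any learner.

Other finite memories exist. A running maximum needs one coordinate, although computing it from a sum of continuous features takes as many features as there are examples (Wagstaff et al., 2019). The maximum has a property that cumulative learners lack. A new example can make two distinguishable histories permanently indistinguishable.

This suggests a counterpart to asking what future data reveal: *what can future data erase, and what is left afterwards?* We prove that everything nonadditive can be erased at once, by a bounded number of examples chosen without knowledge of the history. What remains is a running sum with no more coordinates than the original memory.

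## 2 Arbitrary learners: what one prompt leaves behind

Let the observation domain $Z$ be a compact, connected, locally connected, simply connected metric space, and fix $z_0\in Z$. Compact convex sets qualify. So do unit keys in $\mathbb R^d$, $d\ge3$, with values in a ball.

A *learner* is a family of continuous, permutation-invariant maps $\Pi:Z^n\to Y$, one for each $n$, into a Hausdorff space of predictors. We write histories additively as multisets, so $h+g$ is a union and $kh$ is $k$ copies of $h$. For a function $f$ on $Z$, put $f(h)=\sum_{z\in h}f(z)$. For histories of equal length, define
$$
h\sim h'\iff \Pi(h+g)=\Pi(h'+g)\ \text{ for every finite continuation } g .
$$
A *summary of dimension $m$ at length $n$* is a continuous map $s:Z^n\to\mathbb R^m$ such that $s(h)=s(h')$ implies $h\sim h'$. The summary may depend on the order of the data, and its decoder is unrestricted. An exact recurrent implementation with continuous updates gives a summary at every length.

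**Theorem 1 (One prompt makes finite memory additive).** *For every $m$ there is an integer $\ell(m)$ with the following property. Suppose a learner has a summary of dimension $m$ at length*
$$
N=(2m+1)2^{m+1}.
$$
*Then there are a history $c$ of length at most $\ell(m)$ and a continuous map $\varphi:Z\to\mathbb R^m$ such that, for all histories $h,h'$ of any common length,*
$$
\varphi(h)=\varphi(h')\ \Longrightarrow\ c+h\sim c+h'. \tag{1}
$$

We call $c$ a *prompt*. By order invariance, it works equally well before, during, or after the data. Once it has been supplied, the recurrence $S^+=S+\varphi(z)$ and a clock implement the learner exactly.

**One length controls all lengths.** The hypothesis provides no summary of longer histories and no way to update a summary. The conclusion provides both, in the same dimension. The bound $\ell(m)$ does not depend on the learner, on the domain, or on any modulus of continuity.

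| Learner retains | Prompt | Sum that remains |
|---|---|---|
| Ridge evidence | empty | the same evidence |
| The $m$ largest observations in $[0,1]$ | $m$ copies of $1$ | none |
| Sum and product of observations in $[0,1]$ | one copy of $0$ | $\sum_i z_i$ |

In these examples the prompt can be read off from the algorithm. Theorem 1 obtains it from dimension alone. The proofs use only three properties of the equivalence relation $\sim$: it is closed in each $Z^n\times Z^n$, it ignores order, and it is preserved by appending a common history. Unless stated otherwise, the hypothesis of Theorem 1 is in force.

## 3 A short history that could have contained anything

The summary enters the argument through one topological fact, proved in Appendix A.

**Lemma 2 (Crossing).** *Let $\alpha_i:[0,1]\to Z^{L_i}$, $0\le i\le m$, be paths with $\sum_iL_i\le N$. Pad the histories $\alpha_0(t_0)+\dots+\alpha_m(t_m)$ to length $N$ with copies of $z_0$. For some $i$, these histories are mutually equivalent on a compact connected subset of $[0,1]^{m+1}$ that meets both faces $t_i=0$ and $t_i=1$.*

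**Proposition 3 (A universal history).** *There is a history $u$ of length $N$ such that, for every history $g$ of length $k$, some history $\bar g$ satisfies $ku\sim g+\bar g$.*

*Proof.* By the Hahn–Mazurkiewicz theorem, some path visits every point of $Z$. Take all $m+1$ paths in Lemma 2 to be this path, and let $u$ be any history on the resulting connected set. One coordinate $t_i$ takes every value in $[0,1]$ on that set. Hence, for every $z$, the history $u$ is equivalent to a history containing $z$. Use one copy of $u$ for each element of $g$. ∎

**Copies of $u$ substitute for every context.** Let $A$ be the abelian group of formal differences of equal-length histories. Define
$$
A_k=\{g-g':|g|=|g'|=k\},\qquad H_k=\{g-g':|g|=|g'|=k,\ g\sim g'\}.
$$
Both families are symmetric and increasing, $H_k\subset A_k$, and $H_j+H_k\subset H_{j+k}$. For histories of any common length,
$$
h-h'\in H_k\ \Longrightarrow\ h+ku\sim h'+ku. \tag{2}
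$$
Indeed, write $h-h'=g-g'$ with $g\sim g'$ of length $k$. Then $h+g'=h'+g\sim h'+g'$. Append a history $\bar g'$ with $g'+\bar g'\sim ku$ to obtain (2). Thus $k$ bounds the number of copies of $u$ needed to pay for a substitution.

## 4 Why does a bounded prompt pay for arbitrarily long histories?

Call a continuous $f:Z\to\mathbb R$ with $f(z_0)=0$ *conserved at length $n$* if $f(h)$ is constant on every compact connected set of mutually equivalent histories in $Z^n$. Such functions form a vector space $\mathcal E_n$. Appending an observation shows that $\mathcal E_{n+1}\subset\mathcal E_n$. Connectedness matters in this definition: a learner retaining $\sum_i z_i$ modulo one still conserves the unreduced sum. Appendix A shows that $\dim\mathcal E_N\le m$.

The main step is that these features are the only obstruction to a substitution.

**Proposition 4 (Balanced substitutions have bounded cost).** *For all $n_0\ge N$ and $J$ there is $k=k(m,n_0,J)$ such that*
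$$
\delta\in A_J,\quad f(\delta)=0\ \text{ for all } f\in\mathcal E_{n_0}\qquad\Longrightarrow\qquad\delta\in H_k .
$$

**Long derivations can be replayed in bounded space.** A substitution may follow from short equivalences only through a derivation with arbitrarily long intermediate histories. Paying for those histories directly would take an unbounded prompt. Lemma 2 gives a normal form in which a long difference becomes a short difference plus an integer combination of boundedly many fixed ones. After redundant fixed differences are discarded, derivations can be compared through normal forms of bounded size. Transitivity of $\sim$ then lets every step reuse the same copies of $u$.

**Bounded cost survives limits.** Each $H_k$ is compact, so the cost bound extends to the closure of the subgroup generated by short equivalences. The quotient of $A$ by this closure is a locally compact group. Its characters separate points, and they lift to conserved features because $Z$ is simply connected. Appendix B proves each of these steps.

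**A fixed reservoir handles every length.** Two long histories with equal feature sums can be turned into one another one observation at a time. The Steinitz lemma orders the replacements so that the running imbalance stays bounded, and a fixed number of prompt examples absorbs that imbalance. Each step is then a balanced substitution of bounded length. Appendix C completes the proof of Theorem 1 in this way.

## 5 Which evidence survives every prompt?

Let $\mathcal E=\bigcap_n\mathcal E_n$ and $r=\dim\mathcal E\le m$.

**Theorem 5 (Exact permanent dimension).** *Some prompt $c$ satisfies (1) with $\varphi$ a basis of $\mathcal E$. For no prompt $c$ does the learner $h\mapsto\Pi(c+h)$ have summaries of dimension less than $r$ at all lengths.*

Thus $r$ is the least memory attainable by prompting, among all continuous encoders, and a sum attains it. The prompt in Theorem 5 may be longer than $\ell(m)$, since a learner can wait arbitrarily long before discarding a sum.

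Jenkinson Alvarez (2026) shows that a smooth convex residual loss has finite memory only if it is a polynomial. Polynomial structure is forced even when there is no loss. Consider the changes of regression coordinates
$$
(x,y)\longmapsto(Bx,\ y+b^\top x),\qquad B\in\mathrm{GL}_d(\mathbb R),\ b\in\mathbb R^d. \tag{3}
$$

**Theorem 6 (Invariant finite memory consists of moments).** *Let $d\ge2$. Suppose a learner on $\mathbb R^d\times\mathbb R$ has a summary of dimension $m$ at length $N$, and every map (3) preserves $\sim$. Then there is a polynomial map $\varphi$ with at most $m$ components such that every bounded set of observations has a prompt satisfying (1) for all histories from that set.*

The invariance concerns which histories are equivalent, so the predictions themselves need not be equivariant. It holds for the residual learners of that paper whatever their regularizer, because their equivalence relation is equality of accumulated gradient functions. Appendix C proves both theorems.

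## 6 Random data: two coordinates can remember almost everything

One might expect a long random warm-up to serve as the prompt. This can fail at every warm-up length.

**Theorem 7 (The prompt must be chosen).** *There are a learner on $[0,1]$ with an exact two-coordinate recurrent state and a set $E\subset[0,1]$ of full Lebesgue measure such that:*

1. *a history with entries in $E$ is equivalent only to its own permutations;*
2. *no prompt with entries in $E$ satisfies (1), for any continuous $\varphi$ of any finite dimension.*

**The state is a component of a level set.** Choose a continuous function $\psi$ with thin spikes at every scale. The learner retains the connected component of its history in the level set of $h\mapsto\psi(h)$. These components form a tree, which fits in the plane. The spikes enclose almost every history in arbitrarily small boxes whose walls miss its level set. Appendix D gives the construction.

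This learner is lossless on almost every input. Nevertheless, Theorem 1 gives at most $\ell(2)$ examples that reduce it to a sum on all inputs.

## 7 Relationship to existing theory and limits of the claim

**Additivity is known under structural assumptions.** The Pitman–Koopman–Darmois theorem derives additive statistics from finite-dimensional sufficiency. It starts from a log-likelihood that is already a sum (Barndorff-Nielsen and Pedersen, 1968). A recent preprint derives running sums from order invariance for gradient-type updates whose state is a point estimate and a count (*Order-Invariant Online Learning Forces an Exponential Family*, 2026). Theorem 1 assumes neither a likelihood nor an update rule.

**Reversible memories have a classical theory.** Finite dimension forces Lie structure in locally arcwise connected groups (Gleason and Palais, 1957) and in cancellative semigroups on manifolds (Brown and Houston, 1987). Our passage from finite dimension to local compactness follows the idea of Gleason and Palais. In the finite-bit setting, streaming algorithms that support deletions can be replaced by linear sketches (Li, Nguyen, and Woodruff, 2014). In all these settings an input can be cancelled. Here it cannot, and the summary need not even agree on equivalent histories.

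**Entering a group through a fixed prefix is an old idea.** The minimal ideal of a finite or compact commutative semigroup is a group (Numakura, 1952). Histories of unbounded length provide no such compactness. Propositions 3 and 4 replace it with dimension and give a bound uniform over learners.

**Two constructions have direct antecedents.** The concatenated paths in Appendix A follow Banakh, Jabłońska, and Jabłoński (2019). Continuous statistics that are injective almost everywhere go back to Denny (1964), and the tree of level-set components to Kronrod (1950). Theorem 7 makes such a statistic recurrent.

**Scope.** The results concern exact equality, continuous order-invariant predictions, and simply connected observation domains. They do not cover approximate memories or order-dependent recurrences. The proof gives a computable but very large $\ell(m)$, and we do not determine its optimal growth. The prompt may erase information that the learner was designed to keep.

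**Conclusion.** The memory of a finite-state order-invariant learner has a part that suitable data erase and a part that no data erase. The second part is always carried by a running sum, and no continuous encoding of it is smaller.

## A Crossing and conserved features

### A.1 Proof of Lemma 2

We use the Hex form of Lebesgue's covering theorem (see Gale, 1979). If closed sets $F_0,\dots,F_m$ cover $[0,1]^{m+1}$, then for some $i$ a connected component of $F_i$ meets both faces $t_i=0$ and $t_i=1$.

Let $\sigma:[0,1]^{m+1}\to\mathbb R^m$ be the summary of the padded history. For $\varepsilon>0$, the standard shifted-cube construction covers $\mathbb R^m$ by $m+1$ closed sets, each a locally finite disjoint union of closed cubes of diameter at most $\varepsilon$. Apply the covering theorem to their preimages. It gives a compact connected set that joins two opposite faces and whose image has diameter at most $\varepsilon$.

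Let $\varepsilon\to0$ along a subsequence with a fixed pair of faces, and take a Hausdorff limit. The limit is compact and connected, joins those faces, and lies in one fiber of $\sigma$. Its histories are therefore mutually equivalent. ∎

### A.2 Few features are conserved, and their sums fill a ball

Let $f:Z\to\mathbb R^q$ be continuous, with differences $f(z')-f(z)$ spanning $\mathbb R^q$. Choose pairs $(z_i,z_i')$ maximizing the absolute determinant of the $q$ vectors $f(z_i')-f(z_i)$, and use these vectors as the coordinate basis $e_i$. Cramer's rule gives
$$
\|f(z')-f(z)\|_\infty\le1\quad\text{for all } z,z'. \tag{A.1}
$$
We call these coordinates *normalized*.

**Lemma 8.** *(a) $\dim\mathcal E_N\le m$. (b) In normalized coordinates, the sums $f(h)$ over histories of length $q(4q+2)$ contain a closed sup-norm ball of radius $q$.*

*Proof.* Let $\beta_i:[0,L]\to Z^L$ move $L$ copies of $z_i$ to $z_i'$ along a path, one copy per unit time. At each time $t$ there is a point $z$ with
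$$
f(\beta_i(t))-f(\beta_i(0))=\lfloor t\rfloor e_i+f(z)-f(z_i). \tag{A.2}
$$

(a) Suppose the components of $f$ are $q=m+1$ independent elements of $\mathcal E_N$. Take $L=m+1$, so the total length is $(m+1)^2\le N$. Lemma 2 gives two parameter vectors with equal feature sums, one with $t_i=0$ and the other with $t_i=L$. Between them, path $i$ changes the $i$th feature sum by $L$. By (A.1) and (A.2), each other path changes it by at most one. The total change is at least $L-m=1$, a contradiction.

(b) Take $L=4q+2$ and $\Phi(t)=\sum_i[f(\beta_i(t_i))-f(\beta_i(0))]$. Then $\|\Phi(t)-t\|_\infty\le q+1$. If $p$ is within distance $q$ of the center of $[0,L]^q$, the map $t\mapsto p-\Phi(t)+t$ sends this cube into itself. A Brouwer fixed point satisfies $\Phi(t)=p$. ∎

## B Bounded cost: complete proof of Proposition 4

The group $A$ is free abelian on the elements $z-z_0$, $z\ne z_0$. Give it the free abelian topological group topology. Since $Z$ is compact, Graev's theorem (1948) says that $A$ is a Hausdorff topological group, that $z\mapsto z-z_0$ is continuous, and that a set is closed exactly when its intersection with every $A_J$ is closed. Each $A_J$ is compact and metrizable. Each $H_J$ is compact because $\sim$ is closed.

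### B.1 A chain of short differences has bounded cost

**Lemma 9.** *If $0=\delta_0,\delta_1,\dots,\delta_T\in A_J$ and every $\delta_t-\delta_{t-1}\in H_k$, then $\delta_T\in H_{N(k+5JN)}$, whatever the value of $T$.*

*Proof.* Write $\delta_t=p_t-q_t$ with $|p_t|=|q_t|=J$. Proposition 3 gives $\bar q_t$ with $q_t+\bar q_t\sim Ju$. The history $y_t=p_t+\bar q_t$ has length $JN$ and satisfies
$$
y_t-Ju\in\delta_t+H_{JN}.
$$
Hence $y_t-y_{t-1}\in H_{k'}$, where $k'=k+2JN$. By (2) and transitivity, $y_T+k'u\sim y_0+k'u$, so $y_T-y_0\in H_{JN+k'N}$. The display at $t=0$ and $t=T$ now gives $\delta_T\in H_{3JN+k'N}$, which implies the claim. ∎

### B.2 Long differences have normal forms

For a list $v=(v_1,\dots,v_a)$ in $A_1$ and $\lambda\in\mathbb Z^a$, write $\lambda\cdot v=\sum_i\lambda_iv_i$ and $|\lambda|=\sum_i|\lambda_i|$. Put $V_n=\{\lambda\cdot v:|\lambda|\le n\}$. A *frame of size $n$* is such a list together with an integer $K\le n$ satisfying
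$$
A_{K+1}\subset V_n+A_K+H_n. \tag{B.1}
$$
A frame of size $n$ is also a frame of every larger size. Iterating (B.1) gives
$$
A_J\subset V_{Jn}+A_K+H_n^{(J)}, \tag{B.2}
$$
where $H_n^{(J)}\subset H_{Jn}$ denotes the $J$-fold sumset of $H_n$.

**Lemma 10.** *There is a frame of size $N$ with at most $N$ vectors.*

*Proof.* Put $L_i=(2m+1)2^{m-i}$ for $0\le i\le m$. Then $\sum_iL_i\le N$ and
$$
L_i-1=2m+\sum_{j>i}L_j .
$$
Suppose no such frame exists. We choose $\delta_i\in A_{L_i}$ successively, writing each as a sum of $L_i$ elements of $A_1$. At stage $i$, let $v$ list the summands of $\delta_0,\dots,\delta_{i-1}$. This list is not a frame with $K=L_i-1$, so we can choose
$$
\delta_i\notin V_N+A_{L_i-1}+H_N. \tag{B.3}
$$

Each summand $z'-z$ describes a replacement of $z$ by $z'$. Let $\alpha_j$ be a path in $Z^{L_j}$ that performs the replacements of $\delta_j$ one at a time. Lemma 2 gives an index $i$ and parameters $t,t'$ with $t_i=0$, $t_i'=1$, and
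$$
\sum_j[\alpha_j(t_j')-\alpha_j(t_j)]\in H_N .
$$
The $i$th term is $\delta_i$. A term with $j>i$ lies in $A_{L_j}$. A term with $j<i$ is, up to sign, a sum of some summands of $\delta_j$, plus an element of $A_2$ coming from the two unfinished replacements. Hence $\delta_i\in V_N+A_{L_i-1}+H_N$, contradicting (B.3). ∎

### B.3 A drifting coefficient can be eliminated

Fix a frame of size $n$ with $a\le N$ vectors. For $x=(\lambda,w)\in\mathbb Z^a\times A$, put $[x]=\lambda\cdot v+w$. Call $x$ *$k$-null* if $|\lambda|\le k$ and $[x]\in H_k$. This property is preserved by negation, and the parameter $k$ adds under sums.

**Lemma 11.** *For every $k$ there is $k'=k'(m,n,k)\ge n$ such that at least one of the following holds.*

1. *There is a frame of size $k'$ with fewer vectors.*
2. *Every finite sequence in $\mathbb Z^a\times A_{2K}$ that starts at $0$ and has $k$-null increments ends at a $k'$-null element.*

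*Proof.* In this proof, "bounded" means bounded in terms of $m,n,k$. Put $M=8n^2N$. If every such sequence keeps $|\lambda|\le M$, its values $[x]$ stay in $A_{M+2K}$. Lemma 9 then gives the second alternative.

Otherwise stop one sequence when $|\lambda|$ first exceeds $M$. Up to that point its values lie in $A_{M+k+2K}$, so Lemma 9 gives a relation
$$
\lambda\cdot v\in A_{2K}+H_{k''},\qquad M<|\lambda|\le M+k, \tag{B.4}
$$
with $k''$ bounded. Some coefficient, say the last, has absolute value $L\ge8n^2$.

Put $S=4(K+L)$ and apply (B.2) to an element of $A_S$. Its coefficient of $v_a$ has absolute value at most $Sn$. Using (B.4) at most $Sn/L$ times reduces this absolute value below $L$. Those uses contribute a difference of length at most $2KSn/L\le S/4$, and the remaining multiple of $v_a$ lies in $A_L$.

The element is therefore the sum of a bounded combination of $v_1,\dots,v_{a-1}$, an element of $H_j$ with $j$ bounded, and an element of
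$$
A_{K+L+S/4}=A_{S/2}\subset A_{S-1}.
$$
So the shorter list, with $S-1$ in place of $K$, is a frame of bounded size. ∎

Start with the frame of Lemma 10, regarded as having size $n=n_0$. Apply Lemma 11 with $k=5n^2$, and call the resulting constant $k_1$. Apply it again with $k=k_1$, and call the resulting constant $k_2$. If either application gives a frame with fewer vectors, restart with that frame and its size.

There are at most $N$ restarts. We thus obtain a frame of size $n\ge n_0$ for which the second alternative holds in both applications, with $n,k_1,k_2$ bounded in terms of $m$ and $n_0$. Fix this frame, and let $G$ be the subgroup generated by $H_n$.

### B.4 Every derivation has a bounded normal form

A *word* is a finite sequence of letters $\pm(z-z_0)$. Every element of $A_J$ is the sum of a word of length $2J$. A *run* along a word $b_1\cdots b_T$ is a sequence $0=x_0,\dots,x_T$ in $\mathbb Z^a\times A_K$ such that every
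$$
x_t-x_{t-1}-(0,b_t)
$$
is $n$-null. Every word has a run, by (B.1).

An *edit* replaces a subword of length at most $2n$ by another such subword whose sum differs by an element of $H_n$. Either subword may be empty.

Take runs along two words related by one edit, and subtract them at corresponding positions outside the edited subwords. The differences lie in $\mathbb Z^a\times A_{2K}$ and start at $0$. Their increments are $2n$-null along common letters, and the single increment across the edit is $(4n^2+n)$-null. By the first application of Lemma 11, the endpoints of the two runs differ by a $k_1$-null element.

Every word whose sum lies in $G$ can be reached from the empty word by edits. First insert words representing elements of $H_n$ until the sum is correct. Since $A$ is free abelian, it then suffices to swap adjacent letters and to insert or delete cancelling pairs and zero letters.

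Choose a run along each intermediate word. The endpoints start at $0$, lie in $\mathbb Z^a\times A_K$, and have $k_1$-null increments. By the second application of Lemma 11, the final endpoint is $k_2$-null.

Apply this to a word of length $2J$ with sum $g\in G\cap A_J$. Its endpoint $x$ satisfies $[x]\in H_{k_2}$ and $g-[x]\in H_n^{(2J)}\subset G$. Therefore
$$
G\cap A_J\subset(G\cap H_{k_2})+H_n^{(2J)}\qquad\text{for every } J. \tag{B.5}
$$

### B.5 The bound extends to a closed subgroup

Let $P\subset H_{k_2}$ be the closure of $G\cap H_{k_2}$, and put
$$
\bar G=\bigcup_J\overline{G\cap A_J}.
$$
Continuity of addition makes $\bar G$ a subgroup. Since $H_n^{(2J)}$ is a compact subset of $G$, (B.5) gives
$$
\overline{G\cap A_J}\subset P+H_n^{(2J)}\subset(P+G)\cap H_{k_2+2Jn}.
$$
In particular, $\bar G=P+G$.

If $\delta=p+g\in A_J$ with $p\in P$ and $g\in G$, then $g\in A_{J+k_2}$. Hence $\delta$ is a limit of elements of $G\cap A_{J+2k_2}$. It follows that
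$$
\bar G\cap A_J=A_J\cap\overline{G\cap A_{J+2k_2}}\ \subset\ H_{k_2+2n(J+2k_2)}. \tag{B.6}
$$
Each of these intersections is closed, so $\bar G$ is closed.

### B.6 Characters supply the features

The quotient $\Gamma=A/\bar G$ is a Hausdorff topological group. It has the inductive limit topology of the compact metrizable images of the sets $A_J$. Consequently, every convergent sequence lies in one such image, and every sequentially open set is open.

Let $X$ be the image of $A_K$, and put $C=X-X$. By (B.2), the image of each $A_J$ is covered by finitely many translates of $X$. A sequence tending to $0$ eventually avoids the translates that miss $0$. The other translates lie in $C$, so the sequence is eventually in $C$. Define
$$
W=C\setminus\overline{(C+C)\setminus C}.
$$
Since $C+C$ is compact and metrizable, the preceding observation gives $0\in W$. If $x_i\to x\in W$, then eventually $x_i\in x+C\subset C+C$ and $x_i$ avoids the removed closed set. Hence eventually $x_i\in W$. Thus $W$ is open, and $\Gamma$ is locally compact.

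The continuous characters of a locally compact abelian group separate its points. Let $\chi:\Gamma\to\mathbb R/\mathbb Z$ be one of them. Since $Z$ is simply connected and locally path connected, $z\mapsto\chi(z-z_0)$ lifts to a continuous $f:Z\to\mathbb R$ with $f(z_0)=0$.

For equivalent histories $h,h'$ of length $n$, the difference $f(h)-f(h')$ is an integer, because $H_n\subset\bar G$. So $f(h)$ is constant on connected sets of equivalent histories, and $f\in\mathcal E_n\subset\mathcal E_{n_0}$.

If $\delta\in A_J$ is annihilated by $\mathcal E_{n_0}$, every character therefore vanishes on its image in $\Gamma$. Thus $\delta\in\bar G$, and (B.6) proves Proposition 4. ∎

## C The prompt, the permanent dimension, and moments

### C.1 Proof of Theorem 1

Fix $n_0\ge N$. Let $\varphi$ be a normalized basis of $\mathcal E_{n_0}$, with $q\le m$ components. Put $J=q(4q+2)+1$ and take $k=k(m,n_0,J)$ from Proposition 4. Let $R_0$ be a history of length $J-1$ whose feature sum is the center of the ball in Lemma 8(b). Set
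$$
c=R_0+ku .
$$

Suppose $h=(z_1,\dots,z_T)$ and $h'=(z_1',\dots,z_T')$ have equal feature sums. The vectors $\varphi(z_i')-\varphi(z_i)$ have sup norm at most one and sum to zero. The Steinitz lemma of Grinberg and Sevast'yanov (1980) says that such vectors, in any $q$-dimensional normed space, can be ordered so that all partial sums have norm at most $q$. Use this order. By Lemma 8(b), there are histories $R_t$ of length $J-1$ with
$$
\varphi(R_t)=\varphi(R_0)-\sum_{i\le t}[\varphi(z_i')-\varphi(z_i)],
$$
and we may take $R_T=R_0$.

The difference $(R_t+z_t')-(R_{t-1}+z_t)$ lies in $A_J$ and has zero feature sum. Proposition 4 and (2) give
$$
ku+R_{t-1}+z_t\sim ku+R_t+z_t' .
$$
Append $z_1',\dots,z_{t-1}',z_{t+1},\dots,z_T$ to both sides, and chain the equivalences for $t=1,\dots,T$. This yields $c+h\sim c+h'$. For $n_0=N$, the length $J-1+kN$ of the prompt is bounded in terms of $m$ alone. ∎

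### C.2 Proof of Theorem 5

The decreasing finite-dimensional spaces $\mathcal E_n$, $n\ge N$, stabilize. Apply Section C.1 with $n_0$ large enough that $\mathcal E_{n_0}=\mathcal E$.

Conversely, adding a prompt $c$ carries a connected set of equivalent histories for $h\mapsto\Pi(c+h)$ to one for $\Pi$. Every element of $\mathcal E$ is therefore conserved by the prompted learner at every length. If that learner has summaries of dimension $m'$ at all lengths, Lemma 8(a) gives $r\le m'$. ∎

### C.3 Proof of Theorem 6

Take $z_0=0$. Restrict the relation $\sim$ to the closed ball $Z_R$ of integer radius $R$, and let $\mathcal E^R$ be its space of features conserved at all lengths. This space has dimension at most $m$.

As $R'$ grows, the restrictions of $\mathcal E^{R'}$ to $Z_R$ decrease and stabilize at a space $\mathcal F^R$. Restriction maps $\mathcal F^{R+1}$ onto $\mathcal F^R$. Hence each element of $\mathcal F^R$ extends to a function conserved on every ball. Let $\mathcal E$ be the space of all such global functions. Its dimension is at most $m$, because finitely many independent functions remain independent on a large ball.

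Given $R$, choose $R'$ with $\mathcal E^{R'}|_{Z_R}=\mathcal F^R$. The prompt of Theorem 5 for $Z_{R'}$ then satisfies (1) on $Z_R$, with $\varphi$ a basis of $\mathcal E$.

It remains to show that $\mathcal E$ consists of polynomials. We adapt the dilation argument of Jenkinson Alvarez (2026). The space $\mathcal E\oplus\mathbb R1$ is invariant under composition with the maps (3). Write $z=(x,y)$, and fix coordinates $i\le d$ and $j\ne i$. The shears $z_j\mapsto z_j+tz_i$ act on this space as a continuous one-parameter group $e^{tT}$.

Conjugating by a dilation of $z_i$ shows that $T$ is similar to $2T$. Hence $T$ is nilpotent, and $T^{m+1}=0$. Every $f\in\mathcal E$ is therefore a polynomial of degree at most $m$ in $z_j$ whenever $z_i\ne0$, and by continuity also when $z_i=0$.

Since $d\ge2$, every coordinate $j$ has an admissible $i$. Interpolating in each coordinate in turn shows that $f$ is a polynomial. ∎

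## D A recurrent state that is lossless almost everywhere

Put $a_j=1/j!$, so that $\sum_{i>j}a_i\le a_j/j$. Construct continuous functions $\psi_j:[0,1]\to[0,a_j]$ successively. Choose $k_j\ge j$ so that $\psi_1+\dots+\psi_{j-1}$ oscillates by at most $a_j/j$ on every interval of length $1/k_j$. Let $\psi_j$ equal $a_j$ at every multiple of $1/k_j$ and vanish outside a set of measure at most $2^{-j}$.

The sum $\psi=\sum_j\psi_j$ is continuous. By the Borel–Cantelli lemma, the set $E$ of points at which all but finitely many $\psi_j$ vanish has full measure.

**The learner.** Identify histories of length $n$ with the simplex of sorted tuples. Collapse each connected component of each level set of $h\mapsto\psi(h)$ to a point. For any continuous real function on a simplex, this quotient is a unicoherent Peano continuum of dimension at most one, and hence a dendrite or a point. Every dendrite embeds in the plane (Kronrod, 1950; Nadler, 1992). Let $\Pi(h)\in\mathbb R^2$ be the image of $h$ under the quotient map and such an embedding.

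Appending $z$ and sorting is continuous and adds the constant $\psi(z)$ to the sum. It therefore sends each component into a component. Thus $\Pi$ is an exact recurrent state, and two histories are equivalent precisely when they lie in the same component.

**Histories from $E$ are isolated.** Fix $h\in E^n$. For large $j$, each entry of $h$ is a zero of $\psi_j$ and lies in the interior of an interval of the grid with mesh $1/k_j$. Let $Q_j$ be the product of these intervals. On its boundary some coordinate has $\psi_j=a_j$, so every boundary point $h'$ satisfies
$$
\psi(h')-\psi(h)\ \ge\ a_j-\frac{2na_j}{j}\ >\ 0
$$
once $j>2n$. The component of $h$ is therefore contained in $Q_j$ for every large $j$, and it equals $\{h\}$. This proves the first assertion of Theorem 7.

**No prompt from $E$ works.** Suppose $c$ has entries in $E$ and satisfies (1) for a continuous $\varphi:[0,1]\to\mathbb R^q$. After discarding affinely redundant components, Lemma 8(b) shows that the attainable sums at some fixed length have nonempty interior. Since $E$ is dense, some history $g$ of that length has entries in $E$ and sum in this interior.

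Fix $z\in E$, and choose $z'$ close to $z$ and absent from $g+z$. There is a history $g'$ of the same length as $g$ with
$$
\varphi(g')=\varphi(g)+\varphi(z)-\varphi(z').
$$
Then (1) gives $c+g+z\sim c+g'+z'$. These are different multisets, and the first has all its entries in $E$. This contradicts the first assertion and completes the proof of Theorem 7. ∎
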